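\documentclass{llncs}

\usepackage{times}
\usepackage{amssymb,amsmath}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Hp}{\mathcal{H}_p}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{The range of an importance index for $k$-ary capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The importance index of Ridaoui, Grabisch and Labreuche for $k$-ary games is not
efficient. We ask which importance vectors it can produce on monotone normalized
models, for $k\geq 2$. We show that they form a polytope, and we give its
inequalities and its vertices. Efficiency is replaced by geometric upper bounds
on partial sums, together with a lower bound on a Choquet integral of the
importance vector. We then consider monotone models which are sums of terms
involving at most $p$ attributes, and find the supremum of their total
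importance over all numbers of attributes. Finally, for
$0<\varepsilon\leq 1/2$, we prove that $p$ of order
$\sqrt k\log(1/\varepsilon)$ is necessary and sufficient for such models, with
values in $[0,1]$, to reproduce $1-\varepsilon$ times every importance vector,
uniformly in the number of attributes. If each term must be monotone, the order
is $k\log(1/\varepsilon)$.
\end{abstract}

% ====================================================================
\section{Introduction}
\label{Sintro}

In MultiCriteria Decision Analysis (MCDA), an importance index summarizes a
preference model by one number per attribute. In order to read these numbers,
or to prescribe them during elicitation, one needs to know which values they
can take together. For the Shapley value \cite{Shapley} of a normalized
capacity, the answer is given by efficiency: the importance vectors are the
nonnegative vectors of sum 1. Each of them comes from an additive model, so that
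importance alone says nothing about interaction.

For attributes with levels $0,1,\ldots,k$, Ridaoui, Grabisch and Labreuche
\cite{RGL} have axiomatized an index which measures the average variation of the
model along each attribute. They give up classical efficiency on purpose. As a
result, the sum of the indices depends on the model, even when the model is
monotone and normalized. To our knowledge, the question of what replaces the
simplex has not been raised.

We answer it for every $k\geq 2$ and every number $n$ of attributes. Let the index
be scaled so that it returns the usual weights on additive models, and put
$q=1-1/k$. Then $z_1\geq\cdots\geq z_n\geq 0$ is the importance vector of a
monotone normalized model if and only if
\[
\sum_{j=1}^s z_j\leq \sum_{j=1}^s q^{j-1}\quad(s=1,\ldots,n),
\qquad
\sum_{j=1}^n\big(jk^{j-1}-(j-1)k^{j-2}\big)z_j\geq 1 .
\]

Most of this polytope is out of reach of additive models, so an importance vector
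may force interaction among the attributes. We measure how much by means of
Generalized Additive Independence (GAI) models \cite{Fishburn} whose terms
involve at most $p$ attributes. The best bound, valid for all $n$, on the total
importance of such a monotone normalized model is $k$ times the largest eigenvalue
of an explicit matrix. It never exceeds $\lfloor (p+1)^2/4\rfloor$. In the other
direction, we construct monotone models with $p$ of order $\sqrt k$ which
reproduce the whole polytope, up to any fixed factor smaller than 1.

Notation and two expressions of the index are given in Section~\ref{Spre}, and
Section~\ref{Saim} formulates the problem. The range is characterized in
Section~\ref{Srange}, and models of bounded order are studied in
Section~\ref{Sorder}. Section~\ref{Sinter} interprets the results, and
Section~\ref{Srela} situates them in the literature.

% ====================================================================
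\section{Preliminaries}
\label{Spre}

We fix an integer $k\geq 2$ and put $q=1-1/k$. The set of attributes is $N=[n]$,
where $[s]$ stands for $\{1,\ldots,s\}$, and the set of alternatives is
$L=\{0,\ldots,k\}^N$. For $S\subseteq N$, the alternative $(x_S,y_{-S})$ agrees
with $x$ on $S$ and with $y$ elsewhere, and $0_S$, $k_S$ are constant vectors. We
write $K(x)=\{i\in N\mid x_i=k\}$. The levels $0$ and $k$ are called
\textit{extreme}.

A \textit{$k$-ary game} \cite{Hsiao} is a function $v:L\to\mathbb{R}$ with
$v(0_N)=0$. It is a \textit{($k$-ary) capacity} \cite{GL03} if it is nondecreasing
in each coordinate, and it is \textit{normalized} if $v(k_N)=1$. It is
\textit{$p$-additive}, or of \textit{order} at most $p$, if it is a sum of
functions each depending on at most $p$ attributes \cite{GL16}. These functions
need not be monotone, even when $v$ is.

Put $\Delta_iv(x)=v(k_i,x_{-i})-v(0_i,x_{-i})$, which does not depend on $x_i$.
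The index of \cite{RGL} is
\begin{equation}
\label{Ephi}
\phi_i(v)=\sum_{x_{-i}}\frac{n_0!\,n_k!}{(n_0+n_k+1)!}\,\Delta_iv(x),
\end{equation}
where $n_0$ and $n_k$ count the coordinates of $x_{-i}$ equal to $0$ and to $k$.
We work with
\[
\psi(v)=k^{1-n}\phi(v),\qquad \Psi(v)=\sum_{i\in N}\psi_i(v),
\]
which we call the \textit{importance vector} and the \textit{total importance} of
$v$.

Two probabilistic expressions of $\psi$ will be used. For $t\in[0,1]$, let $\E_t$
be the expectation when the coordinates of $X\in L$ are independent, each being
equal to $0$ with probability $(1-t)/k$, to $k$ with probability $t/k$, and to any
other given level with probability $1/k$. Next, let $T$ be a random subset of $N$
containing each attribute independently with probability $1/k$, and let $Y$ be
uniform on $\{1,\ldots,k-1\}^N$ and independent of $T$. They define a classical
game on $T$:
\[
v_{T,Y}(A)=v(k_A,0_{T\setminus A},Y_{-T})-v(0_T,Y_{-T}),\qquad A\subseteq T .
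\]
Its Shapley value is denoted by $\phi^{Sh}(v_{T,Y})$, and is set to 0 outside $T$.

\begin{lemma}
\label{Lrep}
For every $k$-ary game $v$ and every $i\in N$,
\begin{align}
\psi_i(v)&=\int_0^1\E_t\big[\Delta_iv(X)\big]\,dt, \label{Eint}\\
\psi_i(v)&=k\,\E\big[\phi_i^{Sh}(v_{T,Y})\big]. \label{Eface}
\end{align}
\end{lemma}

\begin{proof}
The coefficient in \eqref{Ephi} is $\int_0^1(1-t)^{n_0}t^{n_k}dt$, which gives
\eqref{Eint}. One can generate $X$ by putting $X_j=Y_j$ for $j\notin T$, and by
giving each $j\in T$ independently the level $k$ with probability $t$ and the level
$0$ otherwise. As $\Delta_iv(X)$ is independent of the event $i\in T$, we have
$\E_t[\Delta_iv(X)]=k\,\E_t[\Delta_iv(X)\one_{i\in T}]$. Given $(T,Y)$ with
$i\in T$, the integral over $t$ of the conditional expectation of $\Delta_iv(X)$
is
\[
\sum_{A\subseteq T\setminus i}\big(v_{T,Y}(A\cup i)-v_{T,Y}(A)\big)
\int_0^1t^{|A|}(1-t)^{|T|-|A|-1}dt .
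\]
This is Owen's expression \cite{Owen} of $\phi_i^{Sh}(v_{T,Y})$. \qed
\end{proof}

By \eqref{Eint}, an additive model $v(x)=\sum_iv_i(x_i)$ has
$\psi_i(v)=v_i(k)-v_i(0)$. Moreover, an attribute on which $v$ does not depend has
importance 0, and can be added or removed without changing the other components
of $\psi(v)$. These two facts are the reason for the factor $k^{1-n}$.

% ====================================================================
\section{Importance without efficiency: what do we want to know?}
\label{Saim}

Our main object is the \textit{range}
\[
\R_n=\{\psi(v)\mid v\text{ is a normalized capacity on }L\}.
\]
Normalization fixes the unit in which importance is measured. Since $\psi$ is
linear, $\R_n$ is a convex polytope, and it is invariant under permutations of the
attributes.

\begin{example}
\label{Ex1}
Two attributes are rated bad, fair or good ($n=k=2$). A decision maker who accepts
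an alternative as soon as one rating is good has the importance vector
$(\frac34,\frac34)$. One who requires both ratings to be good has
$(\frac14,\frac14)$. Suppose that a third one announces $(0.5,0.1)$. The total lies
between the two previous ones and each component lies in $[0,1]$. Yet we shall see
that no normalized capacity has this vector.
\end{example}

Two families of models will play a special role. For a sequence
$(i_1,\ldots,i_m)$ of $m\geq 1$ distinct attributes, the \textit{lexicographic
model} inspects $x_{i_1},\ldots,x_{i_m}$ in this order and stops at the first
extreme level. Its value is 1 if this level is $k$, and 0 if this level is 0 or if
there is none. For $\varnothing\neq S\subseteq N$, the \textit{unanimity model}
$u_S$ has value 1 if $x_S=k_S$, and 0 otherwise.

The first question is to describe $\R_n$. The second one is to know how much of it
can be obtained with interactions of order at most $p$. We quantify this as
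follows.

\begin{definition}
\label{Dlambda}
$\lambda(k,p)$ is the largest $\lambda\geq0$ with the following property: for every
$n$ and every $z\in\R_n$, there is a $p$-additive capacity $w$ on the same $n$
attributes such that $w(k_N)\leq 1$ and $\psi(w)=\lambda z$.
\end{definition}

The largest value exists by compactness. The condition $w(k_N)\leq1$ keeps $w$ on
the scale $[0,1]$. If $n\geq p$, one can normalize $w$ by adding
$(1-w(k_N))u_S$ with $|S|=p$. By Proposition~\ref{Pmodels} below, this moves
$\psi(w)$ by at most $k^{1-p}$ in the $\ell_1$ norm.

% ====================================================================
\section{Characterization of the range}
\label{Srange}

We first compute the importance vectors of the two families. We then establish two
kinds of constraints, and finally show that there are no others.

\begin{proposition}
\label{Pmodels}
Lexicographic and unanimity models are normalized capacities. The lexicographic
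model of $(i_1,\ldots,i_m)$ gives importance $q^{j-1}$ to $i_j$. The model $u_S$,
with $|S|=s$, gives importance $1/(sk^{s-1})$ to each $i\in S$. In both cases the
other attributes have importance $0$.
\end{proposition}

\begin{proof}
In a lexicographic model, raising $x_i$ from 0 to 1 matters only if the inspection
stopped at $i$, and the value was then 0. Raising $x_i$ from $k-1$ to $k$ matters
only if the inspection now stops at $i$, and the value is then 1. Other unit steps
have no effect, so the model is monotone. In $v_{T,Y}$, the first element of the
sequence belonging to $T$ is a dictator, and the game is zero if there is no such
element. This element is $i_j$ with probability $q^{j-1}/k$, and we apply
\eqref{Eface}. For $u_S$ and $i\in S$, \eqref{Eint} gives
$\psi_i(u_S)=\int_0^1(t/k)^{s-1}dt$. The rest is clear. \qed
\end{proof}

The first constraints say that a group of attributes cannot be too important.

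\begin{proposition}
\label{Pupper}
Let $v$ be a normalized capacity. Then $\psi(v)\geq0$ and, for every
$S\subseteq N$ with $|S|=s$,
\[
\sum_{i\in S}\psi_i(v)\leq k(1-q^s)=1+q+\cdots+q^{s-1}.
\]
\end{proposition}

\begin{proof}
The game $v_{T,Y}$ is monotone and $v_{T,Y}(T)\leq1$. Hence its Shapley value is
nonnegative, and the sum of its components over $S$ is at most
$\one_{S\cap T\neq\varnothing}$. We conclude by \eqref{Eface}. \qed
\end{proof}

The second constraint says that the attributes cannot all be too unimportant.
Keeping only $T=N$ in \eqref{Eface} gives $\Psi(v)\geq k^{1-n}$, but this is far
from sufficient, because monotonicity links the different games $v_{T,Y}$. Define
\[
c_j=jk^{j-1}-(j-1)k^{j-2}=k^{j-2}\big((k-1)j+1\big),\qquad j\geq1,
\]
so that $c_1=1$ and $c_1+\cdots+c_s=sk^{s-1}$.

\begin{proposition}
\label{Plower}
For every normalized capacity $v$ and every numbering of the attributes,
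\[
\sum_{j=1}^nc_j\,\psi_j(v)\geq1 .
\]
\end{proposition}

\begin{proof}
The case $n=1$ is trivial, so let $n\geq2$. We start from $x_1=k$ and raise the
other attributes to $k$ one after the other, changing the distribution of $t$ at
each step. For $1\leq s\leq n$ and $j>s$, put
\begin{gather*}
f_s(t)=\E_t\big[v(k_{[s]},X_{-[s]})\big],\qquad
I_{s,j}(t)=\E_t\big[\Delta_jv(k_{[s]},X_{-[s]})\big],\\
J_j(t)=\E_t\big[\Delta_jv(X)\one_{X_1=k}\big],
\end{gather*}
and write $\theta=t/k$. These are polynomials in $t$, and $f_n=1$. For $0<t\leq1$
we have
\begin{equation}
\label{Ethree}
f_s'=\frac1k\sum_{j>s}I_{s,j},\qquad
f_j-f_{j-1}\leq(1-\theta)I_{j-1,j},\qquad
I_{s,j}\leq\theta^{-s}J_j .
\end{equation}
The first relation follows by differentiating the law of $X$. For the second one,
replacing $X_j$ by $k$ changes nothing with probability $\theta$, and otherwise
increases $v$ by at most $\Delta_jv$. The third one holds because $\Delta_jv\geq0$
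and because the event $X_{[s]}=k_{[s]}$, of probability $\theta^s$, implies
$X_1=k$.

Now let
\[
R_1(t)=t,\qquad R_j(t)=\frac{(k-1)t^j}{k-t}\quad(j\geq2).
\]
Each $R_j$ increases from 0 to 1 on $[0,1]$, and the differences
\[
R_1-R_2=\frac{kt(1-t)}{k-t},\qquad
R_s-R_{s+1}=\frac{(k-1)t^s(1-t)}{k-t}\quad(s\geq2)
\]
are nonnegative. An integration by parts gives, for $j\geq2$,
\[
\int_0^1R_j'f_j-\int_0^1R_{j-1}'f_{j-1}
=\int_0^1R_j'(f_j-f_{j-1})+\int_0^1(R_{j-1}-R_j)f_{j-1}' .
\]
Summing over $j=2,\ldots,n$ and using \eqref{Ethree}, we get
\[
1-\int_0^1f_1\leq\sum_{j=2}^n\int_0^1
\Big((1-\theta)\theta^{1-j}R_j'
+\frac1k\sum_{s=1}^{j-1}\theta^{-s}(R_s-R_{s+1})\Big)J_j\,dt .
\]
The two terms in the large parentheses are
\begin{align*}
(1-\theta)\theta^{1-j}R_j'&=k^{j-2}(k-1)\Big(j+\frac{t}{k-t}\Big),\\
\frac1k\sum_{s=1}^{j-1}\theta^{-s}(R_s-R_{s+1})
&=\frac{1-t}{k-t}\Big(k+\sum_{s=2}^{j-1}(k-1)k^{s-1}\Big)
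=k^{j-1}\,\frac{1-t}{k-t}.
\end{align*}
Since $(k-1)t+k(1-t)=k-t$, their sum is the constant $c_j$. Therefore
\begin{equation}
\label{Etop}
1-\int_0^1\E_t\big[v(k_1,X_{-1})\big]dt
\leq\sum_{j=2}^nc_j\int_0^1\E_t\big[\Delta_jv(X)\one_{X_1=k}\big]dt .
\end{equation}
We apply \eqref{Etop} to the normalized capacity $\bar v(x)=1-v(k_N-x)$. We have
$\Delta_j\bar v(x)=\Delta_jv(k_N-x)$, and replacing $X$ by $k_N-X$ amounts to
replacing $t$ by $1-t$. Hence
\begin{equation}
\label{Ebottom}
\int_0^1\E_t\big[v(0_1,X_{-1})\big]dt
\leq\sum_{j=2}^nc_j\int_0^1\E_t\big[\Delta_jv(X)\one_{X_1=0}\big]dt .
\end{equation}
The events $X_1=k$ and $X_1=0$ are disjoint. Adding \eqref{Etop} and
\eqref{Ebottom} thus yields $1-\psi_1(v)\leq\sum_{j\geq2}c_j\psi_j(v)$. \qed
\end{proof}

Equality holds for each of the $n$ models $u_{[1]},\ldots,u_{[n]}$. We can now state
the characterization. The components of $z\in\mathbb{R}^n$, arranged in
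nonincreasing order, are denoted by $z_{(1)}\geq\cdots\geq z_{(n)}$.

\begin{theorem}
\label{Trange}
Let $k\geq2$ and $n\geq1$. A vector $z\in\mathbb{R}^n$ is the importance vector of
a normalized $k$-ary capacity if and only if $z\geq0$ and
\begin{align}
&\sum_{j=1}^sz_{(j)}\leq\sum_{j=1}^sq^{j-1}\qquad(s=1,\ldots,n),\label{EU}\\
&\sum_{j=1}^nc_j\,z_{(j)}\geq1 .\label{EL}
\end{align}
The vertices of $\R_n$ are exactly the importance vectors of the lexicographic and
unanimity models.
\end{theorem}

\begin{proof}
The conditions are necessary by Propositions~\ref{Pupper} and~\ref{Plower}. Let
$P\subseteq\R_n$ be the convex hull of the vectors of Proposition~\ref{Pmodels}, and
let $z$ satisfy the conditions. To prove that $z\in P$, it suffices by separation to
find, for each $a\in\mathbb{R}^n$, some $y\in P$ with $a\cdot z\leq a\cdot y$. We may
assume $a_1\geq\cdots\geq a_n$.

Suppose that $a$ has $l\geq1$ positive components. By $z\geq0$, \eqref{EU} and
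summation by parts,
\begin{equation}
\label{Egreedy}
a\cdot z\leq\sum_{j=1}^la_jz_j\leq\sum_{j=1}^la_jq^{j-1}.
\end{equation}
We take for $y$ the vector of the lexicographic model of $(1,\ldots,l)$.

Otherwise $b=-a$ satisfies $0\leq b_1\leq\cdots\leq b_n$. Put
\[
\beta=\min_{1\leq s\leq n}\frac{b_1+\cdots+b_s}{sk^{s-1}}
=\min_{1\leq s\leq n}b\cdot\psi(u_{[s]}).
\]
With $z_{(n+1)}=0$, the rearrangement inequality and \eqref{EL} give
\begin{align*}
b\cdot z&\geq\sum_{j=1}^nb_jz_{(j)}
=\sum_{s=1}^n(b_1+\cdots+b_s)\big(z_{(s)}-z_{(s+1)}\big)\\
&\geq\beta\sum_{s=1}^nsk^{s-1}\big(z_{(s)}-z_{(s+1)}\big)
=\beta\sum_{j=1}^nc_jz_{(j)}\geq\beta .
\end{align*}
We take $y=\psi(u_{[s]})$ with $s$ attaining the minimum. This proves sufficiency,
and also $\R_n=P$.

It remains to see that each listed vector is a vertex. The vector of
$(i_1,\ldots,i_m)$ is the only one which vanishes outside $\{i_1,\ldots,i_m\}$ and
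gives equality in Proposition~\ref{Pupper} for all the sets $\{i_1,\ldots,i_j\}$,
$j\leq m$. The vectors of $\R_n$ vanishing outside $S$ form a face of $\R_n$. Among
the listed vectors in this face, $\psi(u_S)$ is the only one with the least sum of
components, namely $k^{1-|S|}$. \qed
\end{proof}

\begin{corollary}
\label{Cterms}
The importance vectors of the normalized capacities which are sums of nondecreasing
terms, each depending on at most $p$ attributes, form the convex hull of the
vertices of $\R_n$ having at most $p$ nonzero components. In particular, their total
importance is at most $k(1-q^p)\leq p$.
\end{corollary}

\begin{proof}
Subtracting from each term its value at $0_N$, we see that these capacities are the
convex combinations of normalized capacities depending on at most $p$ attributes.
Apply Theorem~\ref{Trange} to the latter. \qed
\end{proof}

Every normalized 2-additive capacity is a sum of nondecreasing terms on at most two
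attributes \cite[Theorem~2]{GL16}. Hence the corollary gives the exact range of
2-additive models.

% ====================================================================
\section{Models of bounded order}
\label{Sorder}

For $p\geq3$, terms which are not monotone allow a larger total importance. We first
determine how large it can be, and then turn to $\lambda(k,p)$. Let $\Hp$ be the set
of polynomials $H$ of degree at most $p$ which are nondecreasing on $[0,1]$ and
satisfy $H(0)=0$, $H(1)=1$. It is convex and compact. Put
\[
\tau(k,p)=\max_{H\in\Hp}H(1/k),\qquad
D_p=\Big\lfloor\frac{(p+1)^2}{4}\Big\rfloor .
\]

\begin{proposition}
\label{Ptotal}
Let $v$ run over the normalized $p$-additive capacities, with any number of
attributes. The closure of the set of values of $\Psi(v)$ is the interval
$\{kH(1/k)\mid H\in\Hp\}$. In particular $\sup\Psi(v)=k\,\tau(k,p)$.
\end{proposition}

\begin{proof}
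For $A\subseteq N$, put $g(A)=\E[v(k_A,Y_{-A})-v(0_A,Y_{-A})]$. This set function is
monotone, with $g(\varnothing)=0$ and $g(N)=1$. It is a sum of terms each depending
only on the intersection of $A$ with a set of at most $p$ attributes. Therefore
\[
H(t)=\sum_{A\subseteq N}g(A)\,t^{|A|}(1-t)^{n-|A|}
\]
belongs to $\Hp$. By \eqref{Eface} and the efficiency of the Shapley value,
$\Psi(v)=k\,\E[g(T)]=kH(1/k)$.

Conversely, let $H\in\Hp$ and $v(x)=H(|K(x)|/n)$. This normalized capacity is a
polynomial of degree at most $p$ in the functions $\one_{x_i=k}$, so it is
$p$-additive. Its total importance $k\,\E[H(|T|/n)]$ tends to $kH(1/k)$ as
$n\to\infty$, by the law of large numbers. \qed
\end{proof}

To evaluate $\tau(k,p)$, we use four classical facts on real polynomials. For (a),
see \cite[Section~1.21]{Szego}, and for (c) and (d), see \cite[Chapter~5]{BE}. Fact
(b) is due to Bernstein and Qazi \cite{Qazi}, see \cite[Theorem~1.2]{Klurman}.
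\begin{itemize}
\item[(a)] Let $h\geq0$ on $[0,1]$. If $\deg h\leq2d-2$, then $h=f^2+t(1-t)g^2$ with
$\deg f<d$ and $\deg g<d-1$. If $\deg h\leq2d-1$, then $h=(1-t)f^2+tg^2$ with
$\deg f,\deg g<d$.
\item[(b)] If $f$ is monotone on $[-1,1]$ and $\deg f\leq p$, then
$\max|f'|\leq D_p\max|f|$ on $[-1,1]$.
\item[(c)] If $\deg f\leq p$, then $\max|f'|\leq2p^2\max|f|$ on $[0,1]$.
\item[(d)] If $\deg f\leq p$ and $|f|\leq1$ on $[-1,1]$, then
$|f(\pm\cosh\alpha)|\leq\cosh(p\alpha)$ for all real $\alpha$.
\end{itemize}
Let $\omega(t)=1$ if $p$ is odd and $\omega(t)=1-t$ if $p$ is even, and let
$P_0,P_1,\ldots$ be the orthonormal polynomials on $[0,1]$ for the weight $\omega$.

\begin{proposition}
\label{Ptau}
The number $\tau(k,p)$ is the largest eigenvalue of the matrix
\[
\Big(\int_0^{1/k}P_i(t)P_j(t)\,\omega(t)\,dt\Big)_{0\leq i,j<\lceil p/2\rceil}.
\]
It satisfies $\tau(k,p)\leq D_p/k$ and $\tau(k,p)\leq\tanh^2(p/\sqrt{k-1})$.
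Moreover, some $H_p\in\Hp$ satisfies
\begin{equation}
\label{EHp}
H_p(t)\geq D_p\,t\,(1-p^2t/2),\qquad 0\leq t\leq1,
\end{equation}
so that $k\,\tau(k,p)\to D_p$ when $p$ is fixed and $k\to\infty$.
\end{proposition}

\begin{proof}
By definition, $\tau=\tau(k,p)$ is the maximum of $\int_0^{1/k}h\big/\int_0^1h$ over
the nonzero polynomials $h$ of degree less than $p$ which are nonnegative on
$[0,1]$. The ratio of a sum is at most the larger ratio of its summands, so we may
take for $h$ one of the summands in (a), with $d=\lceil p/2\rceil$. Multiplying the
second summand by the decreasing function $(1-t)/t$ does not lower its ratio, and
gives it the form of the first one. Hence we may take $h=\omega f^2$ with
$\deg f<d$. The ratio is then the Rayleigh quotient of the matrix.

For $H\in\Hp$, (b) applied to $\xi\mapsto2H(\frac{\xi+1}2)-1$ gives
$0\leq H'\leq D_p$ on $[0,1]$. Thus $\tau\leq D_p/k$.

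Let $H$ attain the maximum $\tau$. It is strictly increasing on $[0,1]$, so
$\tau<1$. The polynomial $(1+\tau-2H)/(1-\tau)$ has absolute value at most 1 on
$[1/k,1]$. The increasing affine map from this interval onto $[-1,1]$ sends 0 to
$-\frac{k+1}{k-1}=-\cosh2\alpha$, where $\sinh\alpha=1/\sqrt{k-1}$. By (d),
$\frac{1+\tau}{1-\tau}\leq\cosh2p\alpha$, that is, $\tau\leq\tanh^2(p\alpha)$. We
conclude with $\alpha\leq\sinh\alpha$.

Lastly, the $P_i$ are shifted Legendre or Jacobi polynomials, with $P_i(0)^2=2i+1$
for odd $p$ and $P_i(0)^2=2i+2$ for even $p$ \cite[Chapter~4]{Szego}. In both cases
$\sum_{i<d}P_i(0)^2=D_p$. Define $H_p$ by $H_p(0)=0$ and
\[
H_p'=\frac{\omega}{D_p}\Big(\sum_{i<d}P_i(0)P_i\Big)^2 .
\]
Then $H_p\in\Hp$ and $H_p'(0)=D_p$. Applying (c) to $H_p'-D_p/2$ gives
$|H_p''|\leq p^2D_p$ on $[0,1]$, and \eqref{EHp} follows from Taylor's formula. \qed
\end{proof}

The models used in Proposition~\ref{Ptotal} spread their importance evenly over a
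large number of attributes. In Definition~\ref{Dlambda}, on the contrary, the
attributes and their importance are prescribed. The next lemma reduces this task to
imitating short lexicographic models.

\begin{lemma}
\label{Lreduce}
Let $m\geq1$ be an integer and $\gamma\geq0$. Suppose that for each $l\in[m]$ there
is a normalized $p$-additive capacity $w_l$ on the attributes $[l]$ such that
$\psi_j(w_l)\geq\gamma q^{j-1}$ for all $j\in[l]$. Then
$\lambda(k,p)\geq\gamma(1-q^m)$.
\end{lemma}

\begin{proof}
Fix $n$ and $z\in\R_n$. The vectors $\psi(w)$, where $w$ is a $p$-additive capacity
with $w(k_N)\leq1$, form a compact convex set. By separation, it suffices to find for
each $a\in\mathbb{R}^n$ such a $w$ with $\gamma(1-q^m)\,a\cdot z\leq a\cdot\psi(w)$.
We may assume $a_1\geq\cdots\geq a_n$. If $a_1\leq0$, take $w=0$. Otherwise, let $l$
be the number of positive components of $a$, and $l'=\min(l,m)$. Cutting the last sum
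in \eqref{Egreedy} into blocks of length $m$, we obtain
\[
a\cdot z\leq(1+q^m+q^{2m}+\cdots)\sum_{j=1}^{l'}a_jq^{j-1}.
\]
Hence $w=w_{l'}$, seen as a function on $L$, is suitable. \qed
\end{proof}

A lexicographic model on $l$ attributes involves all of them in one interaction. We
lower the order by mixing it with other monotone models, in such a way that the
terms of high order cancel.

\begin{lemma}
\label{Lmix}
Let $p\geq2$ and $l\geq1$. Let $\rho$ be a polynomial of degree at most $p-2$,
nonnegative on $[l]$, with $\sum_{r=1}^lr\rho(r)=1$. Then there is a normalized
$p$-additive capacity $w$ on the attributes $[l]$ such that
$\psi_j(w)\geq\rho(1)q^{j-1}$ for all $j\in[l]$.
\end{lemma}

\begin{proof}
Put $\sigma_j=1$ if $x_j=k$, $\sigma_j=-1$ if $x_j=0$, and $\sigma_j=0$ otherwise.
List the nonzero $\sigma_j$ by increasing $j$, and complete the list with zeros. For
$r\in[l]$, let $\Sigma_r(x)$ be the sum of the first $r$ entries of the list, and
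\[
A_r(x)=\frac12+\frac{\Sigma_r(x)}{2r}.
\]
Then $A_r(0_{[l]})=0$ and $A_r(k_{[l]})=1$. Raising one attribute by one level leaves
the list unchanged, or deletes an entry $-1$, or inserts an entry $1$. If this happens
among the first $r$ positions, then exactly one other entry, which lies in
$\{-1,0,1\}$, enters or leaves these positions. So $\Sigma_r$ does not decrease, and
$A_r$ is a normalized capacity. The same holds for the convex combination
\[
w=\sum_{r=1}^lr\rho(r)A_r .
\]
The model $A_1$ differs from the lexicographic model of $(1,\ldots,l)$ only at
alternatives with no extreme level, and these do not occur in \eqref{Ephi}. As
$\psi(A_r)\geq0$ for all $r$, we get
$\psi_j(w)\geq\rho(1)\psi_j(A_1)=\rho(1)q^{j-1}$.

A nonzero $\sigma_j$ is counted in $\Sigma_r$ if and only if
$r>|\sigma_1|+\cdots+|\sigma_{j-1}|$. Therefore
\[
w=\frac12+\frac12\sum_{j=1}^l\sigma_j\,W\big(|\sigma_1|+\cdots+|\sigma_{j-1}|\big),
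\qquad W(s)=\sum_{r=s+1}^l\rho(r).
\]
On $\{0,\ldots,l\}$, $W$ agrees with a polynomial of degree at most $p-1$. After
expansion, each term of $w$ involves at most $p$ attributes. \qed
\end{proof}

It remains to choose $\rho$ with $\rho(1)$ close to 1.

\begin{lemma}
\label{Lhahn}
Let $d,l\geq1$ be integers and $y=d(d+1)/l$. There is a nonnegative polynomial $\rho$
of degree at most $2d-2$ such that $\sum_{r=1}^lr\rho(r)=1$ and
$\rho(1)\geq1-(1+y)e^{-y}$.
\end{lemma}

\begin{proof}
If $l\leq d$, take the square of the polynomial of degree $l-1$ which equals 1 at 1
and vanishes at $2,\ldots,l$. Suppose $l>d$. For $i\in[l]$, let $F_i(r)$ be the Hahn
polynomial $Q_{i-1}(r-1;1,0,l-1)$. By \cite[Section~9.5]{KLS}, $F_i$ has degree
$i-1$, $F_i(1)=1$, the $F_i$ are orthogonal on $[l]$ for the weight $r$, and
\[
\sum_{r=1}^lrF_i(r)^2=\frac1{\pi_i},\qquad
\pi_i=\frac{2i^3\,(l-1)!^2}{(l+i)!\,(l-i)!}.
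\]
Put $\kappa=\sum_{i=1}^d\pi_i$ and $\rho=\kappa^{-1}\big(\sum_{i=1}^d\pi_iF_i\big)^2$.
Then $\sum_rr\rho(r)=1$ and $\rho(1)=\kappa$. To evaluate $\kappa$, let
\[
B_i=\Big(1+\frac{i(i+1)}{l}\Big)\prod_{j=1}^i\frac{l-j}{l+j},\qquad B_0=1 .
\]
The identity $(l+i)(l+i^2-i)-(l-i)(l+i^2+i)=2i^3$ gives $B_{i-1}-B_i=\pi_i$, so
$\kappa=1-B_d$. Since $\frac{l-j}{l+j}\leq e^{-2j/l}$, we have
$B_d\leq(1+y)e^{-y}$. \qed
\end{proof}

Putting these results together, we obtain our second theorem.

\begin{theorem}
\label{Torder}
For all $k\geq2$ and $p\geq1$,
\begin{gather}
\tanh^2\frac{p}{7\sqrt k}\;\leq\;\lambda(k,p)\;\leq\;\tau(k,p)\;\leq\;
\tanh^2\frac{p}{\sqrt{k-1}},\label{Etanh}\\
\Big(1-\frac{4p}{\sqrt k}\Big)\frac{D_p}{k}\;\leq\;\lambda(k,p)\;\leq\;\frac{D_p}{k}.
\label{Esmall}
\end{gather}
\end{theorem}

\begin{proof}
The lexicographic model of $(1,\ldots,n)$ has total importance $k(1-q^n)$. By
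Proposition~\ref{Ptotal} and linearity, a $p$-additive capacity with $w(k_N)\leq1$ has
total importance at most $k\,\tau(k,p)$. Letting $n\to\infty$ gives
$\lambda(k,p)\leq\tau(k,p)$, and the upper bounds follow from
Proposition~\ref{Ptau}.

\smallskip
\noindent\textit{Lower bound in \eqref{Etanh}.} Put
\[
\xi=\frac{p}{7\sqrt k},\qquad\Lambda=\ln\cosh\xi,\qquad
\eta=e^{-2\Lambda}=1-\tanh^2\xi,\qquad m=\lceil4k\Lambda\rceil .
\]
Then $q^m\leq e^{-m/k}\leq\eta^2$. It is enough to check the hypothesis of
Lemma~\ref{Lreduce} with $\gamma=1/(1+\eta)$, because
$\gamma(1-\eta^2)=\tanh^2\xi$. If $m\leq p$, the lexicographic models themselves are
suitable.

Suppose $m>p$, so that $4k\Lambda>p$. Since $\Lambda\leq\xi^2/2$, we have
$4k\Lambda\leq2p^2/49$. Hence $p\geq25$ and $k\Lambda>6$. We also have
$\Lambda+\Lambda^2\leq\xi^2$. This follows from $\Lambda\leq\xi^2/2$ when $\xi\leq1$,
and from $\Lambda\leq\xi-\ln2+e^{-2}\leq\xi-\frac12$ when $\xi\geq1$. With
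$d=\lfloor p/2\rfloor$, we deduce
\[
d(d+1)\geq\frac{p^2-1}4\geq12k(\Lambda+\Lambda^2)-\frac14
\geq(4k\Lambda+1)(2+3\Lambda)\geq m(2+3\Lambda),
\]
the third inequality being equivalent to $(4k-3)\Lambda\geq9/4$. For $l\leq m$, the
number $y=d(d+1)/l$ is thus at least $2+3\Lambda$, and
\[
(1+y)e^{-y}\leq3(1+\Lambda)e^{-2-3\Lambda}\leq3e^{-2}\eta\leq\frac\eta2
\leq1-\gamma .
\]
Lemmas~\ref{Lhahn} and~\ref{Lmix} provide the required $w_l$.

\smallskip
\noindent\textit{Lower bound in \eqref{Esmall}.} We may assume $4p<\sqrt k$. Put
$m=\lceil p\sqrt k/2\rceil$, and $w_l(x)=H_p(|K(x)|/l)$ for $l\leq m$. Keeping only
$T=\{j\}$ in \eqref{Eface} gives
\[
\psi_j(w_l)\geq q^{l-1}H_p(1/l)\geq q^mH_p(1/m).
\]
So Lemma~\ref{Lreduce} applies with $\gamma=q^mH_p(1/m)$. Using
$1-q^m\geq mq^m/k$ and \eqref{EHp}, we get
\[
\lambda(k,p)\geq\frac{D_p}{k}\Big(1-\frac{p^2}{2m}\Big)q^{2m}
\geq\frac{D_p}{k}\Big(1-\frac{p^2}{2m}-\frac{2m}{k}\Big).
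\]
Finally, $p^2/(2m)\leq p/\sqrt k$ and $2m/k\leq p/\sqrt k+2/k\leq3p/\sqrt k$. \qed
\end{proof}

% ====================================================================
\section{Interpretation}
\label{Sinter}

If one formally puts $k=1$, then $q=0$ and $c_j=1$. For $z\geq0$, conditions
\eqref{EU} and \eqref{EL} become $\sum_iz_i\leq1$ and $\sum_iz_i\geq1$. They are
thus the two halves of efficiency, which come apart when intermediate levels are
present. The left-hand side of \eqref{EL} is the Choquet integral of $z$ with
respect to the set function $S\mapsto|S|\,k^{|S|-1}$. Its weights $c_j$ increase with
$j$, so a small total importance is possible only if it is shared among many
attributes.

Whether a vector is attainable can be tested by sorting it. For $n=3$ and $k=2$, a
vector $z_1\geq z_2\geq z_3\geq0$ is attainable exactly when
\[
z_1\leq1,\qquad z_1+z_2\leq\tfrac32,\qquad z_1+z_2+z_3\leq\tfrac74,\qquad
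z_1+3z_2+8z_3\geq1 .
\]
In Example~\ref{Ex1}, the vector $(0.5,0.1)$ is excluded because
$0.5+3\cdot0.1<1$.

It is tempting to divide the indices by their sum, but this discards information on
interaction. By Proposition~\ref{Ptotal}, a normalized capacity with
$\Psi(v)>k\,\tau(k,p)$ is not $p$-additive, and no smaller threshold works for all
$n$. With $\delta=1/k$, Proposition~\ref{Ptau} gives
\begin{gather*}
k\,\tau(k,1)=1,\qquad k\,\tau(k,2)=2-\delta,\\
k\,\tau(k,3)=2-3\delta+2\delta^2+2(1-\delta)\sqrt{1-\delta+\delta^2}.
\end{gather*}
For attributes with three levels, a total importance above $1$, $3/2$ or
$1+\sqrt3/2$ therefore reveals an interaction among at least two, three or four
attributes, respectively.

Lastly, let $0<\varepsilon\leq1/2$. By \eqref{Etanh}, the least $p$ such that
$\lambda(k,p)\geq1-\varepsilon$ satisfies
\[
\sqrt{k-1}\,\artanh\sqrt{1-\varepsilon}\;\leq\;p\;\leq\;
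\big\lceil7\sqrt k\,\artanh\sqrt{1-\varepsilon}\,\big\rceil .
\]
Since $\artanh\sqrt{1-\varepsilon}$ lies between $\frac12\ln(1/\varepsilon)$ and
$\frac12\ln(4/\varepsilon)$, this order is $\sqrt k\,\ln(1/\varepsilon)$ up to
absolute constants. Suppose now that each term of $w$ in Definition~\ref{Dlambda} has
to be nondecreasing, which is a convenient way of enforcing monotonicity in
elicitation \cite{GL16}. The best factor is then exactly $1-q^p$. It is at most this
by Corollary~\ref{Cterms}, and it is attained by the proof of Lemma~\ref{Lreduce},
carried out in this smaller class with $m=p$ and lexicographic models. The order
needed becomes $k\ln(1/\varepsilon)$ up to absolute constants, which is a quadratic
loss in the dependence on $k$.

% ====================================================================
\section{Related works}
\label{Srela}

The index of \cite{RGL} has been developed by its authors, who proposed signed and
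absolute versions with further axiomatizations \cite{GLR}, as well as an interaction
index \cite{RGLint}. These works characterize indices as maps, whereas we describe
the values taken. In \cite{RGL}, the index is written as a sum of Shapley values over
the unit cells of $L$. Formula \eqref{Eface} uses cubes joining extreme levels
instead. Its term $T=N$ is, up to a constant factor, the value of Grabisch and Lange
\cite{GLange}, which is efficient and whose range on normalized capacities is the
simplex.

The inequalities of Proposition~\ref{Pupper} define a polymatroid, and
\eqref{Egreedy} is the greedy argument of Edmonds \cite{Edmonds}. After division by
$k$, they are the inequalities of Border \cite{Border} for allocating one object among
bidders who are present independently with probability $1/k$. Condition \eqref{EL}
does not appear in that setting, since it comes from monotonicity and normalization.
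A simple description of the range was not to be taken for granted. Gopalan, Nisan and
Roughgarden \cite{GNR} show that it is \#P-hard to recognize the Chow parameters of
functions from $\{0,1\}^n$ to $[0,1]$, that is, essentially their mean together with
their Banzhaf indices.

Filmus, Hatami, Keller and Lifshitz \cite{FHKL} determine the supremum of the total
$L_1$ influence of bounded monotone functions of given degree on the uniform Boolean
cube. They reduce it to an extremal problem on monotone polynomials, solved by Klurman
\cite{Klurman}. Proposition~\ref{Ptotal} follows the same idea. Their problem concerns
the derivative at the middle of the interval and its answer is linear in the degree.
Ours concerns the increment over $[0,1/k]$.

Square roots are familiar in the approximation of Boolean functions. Nisan and Szegedy
\cite{NS} showed that approximating the disjunction of $m$ variables with constant
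error takes degree of order $\sqrt m$, and the dependence on the error was found by
Buhrman et al. \cite{BCWZ}. Our use of Chebyshev's inequality (d) is standard there,
and the squared kernel of Lemma~\ref{Lhahn} is a classical device
\cite[Section~3.1]{Szego}. The approximating polynomials of that literature need not be
monotone, so they cannot serve directly as preference models. Lemma~\ref{Lmix}
provides monotone ones for lexicographic models.

% ====================================================================
\section{Conclusion}

We have described exactly the importance vectors of normalized $k$-ary capacities.
They are the mixtures of the vectors of lexicographic and unanimity models. We have
also found the best bound on the total importance of normalized $p$-additive
capacities that holds for every number of attributes, and, up to absolute constants,
the order needed to reproduce a given fraction of every importance vector.

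Some questions are left open. We do not have an exact description of the range of
$p$-additive capacities for $p\geq3$. The factor $\lambda(k,p)$ equals $1-q^p$ for
$p\leq2$ and is asymptotic to $D_p/k$ when $p=o(\sqrt k)$, but the constant 7 in
\eqref{Etanh} has not been optimized. Finally, our results on the range assume
monotonicity, and the single-peaked models which motivate \cite{RGL} would need a
separate study.

\end{document}
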